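# A Threshold Construction of Equilibria in the Dynamic Information Manipulation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Liu and Zhu's existence theorem for equilibria of information distortion in the finite-horizon dynamic information manipulation game with bounded costs and a total variation penalty. The optimal design is an explicit threshold rule. For designs with densities, as in the original model, its measurability follows from Fubini's theorem, so no compactness or measurable selection is needed. Given an optimal control policy, we assume only that the interim stage problems have solutions almost everywhere, which is also necessary for the ex ante stage problems to have solutions. Interim distortion is measured from the conditional law of the observation, as in the lemma behind the original proof. With the marginal law in its place, the theorem is unchanged for product kernels and false in general. We also treat designs without densities, using a textbook selection theorem, and correct the original bound on the impact of manipulation.

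## 1 Introduction

A controller who cannot see the state of a system must act on reported observations, and whoever supplies the reports can steer her decisions. To assess this threat, one needs to know whether the supplier has a best manipulation and what it looks like.

Liu and Zhu [1] formalize the question as the dynamic information manipulation game (DIMG). A decision-maker (DM) solves a partially observable Markov decision process (POMDP). Without her knowledge, an information manipulator (IM) replaces the joint law of the observable and hidden states at each stage. He must preserve the hidden marginal, and he pays for the change in total variation. The main theorem [1, Theorem 3] asserts that, if the IM's interim problems have nonempty compact solution sets, then his ex ante problems have minimizers, and these form an equilibrium with the DM's optimal policy. Its proof measurably selects a solution from a compact set of probability measures, links the two schemes by induction, and exchanges infima with integrals in a nested form of the objective.

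In this paper, we write the minimizer down. At stage $n$, replacing an observation costs $2\alpha^n$, where $\alpha$ is the IM's discount factor. He should therefore keep every observation whose cost-to-go is within $2\alpha^n$ of the lowest value, and spread the remaining probability over the cheapest observations. One identity proves this. We retain the induction of [1], but a formula replaces the selection theorem and a telescoping sum replaces the exchange of infima. The whole proof is in Section 4.2. It drops compactness and gives a necessary and sufficient condition for the minimizers to exist.

One point of the original statement needs care. The interim equation [1, (12)] measures distortion from the marginal law of the observation. The lemma applied to it [1, Lemma 1] measures distortion from the conditional law given the hidden state. The two agree for product kernels, including both examples in [1]. We use the conditional law, because with the marginal law the theorem is false in general (Section 4.4). Since our hypothesis is necessary for the minimizers to exist, we cover every instance of the model in which the original conclusion holds.

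Section 2 discusses earlier work and Section 3 recalls the game. Section 4 gives the proof, an extension and two examples. Section 5 treats the impact on the DM, and Section 6 concludes.

## 2 Related Works

The DIMG builds on the risk-sensitive POMDP of Bäuerle and Rieder [2] and on earlier work on manipulated observations [3]. Splitting a problem with a prescribed marginal into one problem for each hidden state is the "joint+marginal" approach of Lasserre [4], which Liu and Zhu brought to this game. We use it too. We know of no proof of their theorem other than their own.

Total variation problems are well studied in robust control. Charalambous et al. [5] and Tzortzis et al. [6] optimize over total variation balls by moving mass to the points where the cost is extreme. For the penalized problem, the truncation formula for the value in Lemma 1 appears, with an ordinary minimum, in Tang, Liu and Xu [7, Section 4.1]. We claim neither idea as new, and we prove the version we need. Our contribution is to obtain from them a jointly measurable minimizer and an exact attainment criterion, and hence the equilibrium theorem.

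The usual treatment of minimization on Borel spaces relies on selection theorems [8, 9]. Zhang, Yang and Gao [10] observe that randomized selections suffice for exchanging optimization and expectation. In our setting such a selection is explicit: it is the reference measure conditioned on a sublevel set. Telescoping is the standard verification argument of dynamic programming, and its use in Section 5 is a form of the simulation lemma of Kearns and Singh [11].

## 3 Dynamic Information Manipulation Game

We recall the model of [1], displaying the dependence on history that its notation suppresses.

### 3.1 Lower Level Risk-Sensitive POMDP

The observable state $X_n$, the hidden state $Y_n$ and the action $A_n$ take values in Borel spaces $\mathcal X,\mathcal Y,\mathcal A$, for $n=0,\dots,N-1$. The admissible pairs $(x,a)$ form a Borel set. Fix reference probability measures $\lambda$ on $\mathcal X$ and $\nu$ on $\mathcal Y$. The transition kernel $Q(\cdot|x,y,a)$ and the initial law $Q_0=Q_0^X\otimes Q_0^Y$ of [1, Section 5] have Borel densities with respect to $\lambda\otimes\nu$. Superscripts $X$ and $Y$ on laws and densities denote marginals.

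A policy $\pi=(g_0,\dots,g_{N-1})$ consists of Borel maps that choose admissible actions $A_n=g_n(X_0,A_0,\dots,X_n)$. The DM minimizes

$$
J_{N\pi}(x)=\mathbb E^\pi_x\Big[U\Big(\sum_{n=0}^{N-1}\beta^nc(X_n,Y_n,A_n)\Big)\Big]
$$

under the true kernel. Here $0<\beta<1$, the cost $c\ge0$ is bounded and Borel, and $U$ is continuous and increasing. As in [1, Theorem 3], an optimal policy $\pi^*$ is taken as given. How it was computed will not matter.

### 3.2 Upper Level Information Manipulation Problem

Fix a policy $\pi$. Before stage $n$, the IM knows the history $Z_n=(X_k,Y_k,A_k)_{k<n}$, where $Z_0$ is empty. A history $z$ and a new pair $(x,y)$ determine the DM's next action $a$. Write

$$
[z,x,y]:=(z,x,y,a),\qquad r_n(z,x,y):=r(x,y,a),
$$

where $r$ is the IM's bounded Borel cost. Let $Q_n(\cdot|z):=Q(\cdot|x_{n-1},y_{n-1},a_{n-1})$ for $n\ge1$, and let $Q_0(\cdot|z):=Q_0$. Denote the densities by $q_n(x,y|z)$.

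**Definition 1** (Stagewise Consistency). Let $\bar{\mathcal P}_n(z)$ be the set of laws on $\mathcal X\times\mathcal Y$ that have a density with respect to $\lambda\otimes\nu$ and have $Y$-marginal $Q_n^Y(\cdot|z)$. A design $\theta=(P_0,\dots,P_{N-1})$ of Borel kernels is *stagewise consistent*, written $\theta\in\Theta$, if $P_n(\cdot|z)\in\bar{\mathcal P}_n(z)$ for all $n$ and $z$.

Under $\theta$, the pair $(X_n,Y_n)$ is drawn from $P_n(\cdot|Z_n)$. For $\alpha>0$, the IM's cost is

$$
I_{N\pi\theta}=\mathbb E^{\pi\theta}\sum_{n=0}^{N-1}\alpha^n\big(r(X_n,Y_n,A_n)+\rho_n\big),
\qquad \rho_n:=\|P_n(\cdot|Z_n)-Q_n(\cdot|Z_n)\|.
$$

Throughout, $\|\cdot\|$ is the total variation norm, which equals the $L^1$ norm for densities.

**Definition 2** (Ex Ante Equilibrium of Information Distortion). A pair $(\theta^*,\pi^*)$ is an *ex ante equilibrium* if $\pi^*$ is optimal for the DM and $\theta^*$ minimizes $I_{N\pi^*\theta}$ over $\Theta$.

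Let $\mathcal F$ be the set of probability densities with respect to $\lambda$. The true conditional density of the observation is

$$
\psi_n(x|z,y):=q_n(x,y|z)/q_n^Y(y|z).
$$

Where the denominator is $0$ or $\infty$, we set $\psi_n:=q_n^X(\cdot|z)$. Normalizing in the same way, we see that the elements of $\bar{\mathcal P}_n(z)$ are exactly the laws

$$
P(dx,dy)=\phi(x|y)\,\lambda(dx)\,Q_n^Y(dy|z) \tag{1}
$$

with $\phi$ Borel and $\phi(\cdot|y)\in\mathcal F$. By Fubini's theorem,

$$
\|P-Q_n(\cdot|z)\|=\int\|\phi(\cdot|y)-\psi_n(\cdot|z,y)\|\,Q_n^Y(dy|z). \tag{2}
$$

In the *interim* scheme, the IM sees $Y_n$ and draws $X_n$ from a Borel density $\phi_n(\cdot|Z_n,Y_n)$. In place of $\rho_n$, he pays its distance from $\psi_n(\cdot|Z_n,Y_n)$. Interim equilibria are defined as in Definition 2.

## 4 Analysis of Dynamic Information Manipulation Game

We state the IM's equations in Section 4.1 and solve them in Section 4.2. The proof does not use Sections 4.3 and 4.4.

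### 4.1 Manipulator's Dynamic Programming Equations

Set $W_0=\overline W_0=0$. For $n=N-1,\dots,0$, the ex ante equations [1, (10)–(11)] are

$$
W_{N-n}(z):=\inf_{P\in\bar{\mathcal P}_n(z)}L_n(z,P), \tag{3}
$$

where

$$
\begin{aligned}
L_n(z,P)&:=\int l_n(z,x,y)\,P(dx,dy)+\alpha^n\|P-Q_n(\cdot|z)\|,\\
l_n(z,x,y)&:=\alpha^nr_n(z,x,y)+W_{N-n-1}[z,x,y].
\end{aligned}
$$

The interim equations are

$$
W^Y_{N-n}(z,y):=\inf_{\phi\in\mathcal F}\Big\{\int\big(\alpha^nr_n(z,x,y)+\overline W_{N-n-1}[z,x,y]\big)\phi(x)\,\lambda(dx)+\alpha^n\|\phi-\psi_n(\cdot|z,y)\|\Big\}, \tag{4}
$$

where $\overline W_{N-n}(z):=\int W^Y_{N-n}(z,y)\,Q_n^Y(dy|z)$. Theorem 1 shows that all these integrals are well defined.

### 4.2 Solution to Information Manipulation

We begin with one history and one hidden state. Let $l:\mathcal X\to\mathbb R$ be bounded and Borel, let $\psi\in\mathcal F$, and let $b\ge0$. For $\tau\ge0$, put

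$$
m:=\operatorname*{ess\,inf}_{\lambda}l,\qquad B:=\{l>m+2b\},\qquad e:=\int_B\psi\,d\lambda,\qquad G_\tau:=\{l\le m+\tau\}.
$$

Define $\phi^\tau\in\mathcal F$ by moving the mass of $B$ to $G_\tau$:

$$
\phi^\tau:=\psi\,\mathbf 1_{B^c}+\frac{e}{\lambda(G_\tau)}\mathbf 1_{G_\tau}. \tag{5}
$$

If $\lambda(G_\tau)=0$, which can happen only for $\tau=0$, set $\phi^\tau:=\psi$.

**Lemma 1.** *The infimum of $F(\phi):=\int l\phi\,d\lambda+b\|\phi-\psi\|$ over $\mathcal F$ is*

$$
v:=\int\min\{l,m+2b\}\,\psi\,d\lambda,
$$

*and $F(\phi^\tau)\le v+\tau$ for $\tau>0$. The infimum is attained if and only if $\lambda(G_0)>0$ or $e=0$, and in that case $\phi^0$ attains it.*

**Proof.** The added mass $(\phi-\psi)^+$ and the removed mass $(\psi-\phi)^+$ both have integral $\frac12\|\phi-\psi\|$. Hence

$$
F(\phi)=\int\Big(l\min\{\phi,\psi\}+(m+2b)(\psi-\phi)^+\Big)d\lambda+\int(l-m)(\phi-\psi)^+d\lambda. \tag{6}
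$$

The first integral is at least $v$, because $\min\{\phi,\psi\}+(\psi-\phi)^+=\psi$. The second is nonnegative. Thus $F\ge v$.

If $\lambda(G_\tau)>0$, then $\|\phi^\tau-\psi\|\le2e$, so

$$
F(\phi^\tau)\le\int_{B^c}l\psi\,d\lambda+e(m+\tau)+2be=v+e\tau.
$$

This proves the first assertion, and shows that $\phi^0$ is optimal when $\lambda(G_0)>0$.

If $\lambda(G_0)=0$, then $l>m$ almost everywhere. The second integral in (6) is then positive unless $\phi=\psi$ almost everywhere. The only possible minimizer is therefore $\psi=\phi^0$, and $F(\psi)=\int l\psi\,d\lambda$ equals $v$ exactly when $e=0$. ∎

For $l=l_n(z,\cdot,y)$, $\psi=\psi_n(\cdot|z,y)$ and $b=\alpha^n$, denote these objects by $F_{z,y}$, $m_n(z,y)$ and $\phi_n^\tau(x|z,y)$. Let $P_n^\tau(\cdot|z)$ be the law (1) formed from $\phi_n^\tau$, and let $\theta^\tau:=(P_0^\tau,\dots,P_{N-1}^\tau)$.

**Theorem 1.** *For every policy $\pi$, the following statements hold.*

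*(a) The functions in (3) and (4) are bounded and Borel, $\theta^\tau\in\Theta$ for all $\tau\ge0$, and*

$$
W_{N-n}(z)=\overline W_{N-n}(z)=\int\min\{l_n(z,x,y),\,m_n(z,y)+2\alpha^n\}\,Q_n(dx,dy|z). \tag{7}
$$

*(b) For each $n$ and $z$, problem (3) has a minimizer if and only if problem (4) has one for $Q_n^Y(\cdot|z)$-almost every $y$. In that case $P_n^0(\cdot|z)$ is a minimizer of (3).*

*(c) We have $\inf_{\theta\in\Theta}I_{N\pi\theta}=W_N$. If the condition in (b) holds for all $n$ and $z$, then $\theta^0$ attains this infimum. If also $\pi=\pi^*$, then $(\theta^0,\pi^*)$ is an ex ante equilibrium of information distortion.*

**Proof.** We prove (a) and (b) by backward induction. Suppose that $W_{N-n-1}=\overline W_{N-n-1}$ is bounded and Borel, as it is for $n=N-1$. Then $l_n$ is bounded and Borel, and the objective in (4) is $F_{z,y}$. For real $t$,

$$
m_n(z,y)<t\iff\lambda\{x:l_n(z,x,y)<t\}>0,
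$$

so $m_n$ is Borel by Fubini's theorem. By Fubini's theorem again, formula (5) and the formula for $v$ show that $\phi_n^\tau$, $W^Y_{N-n}$ and $\overline W_{N-n}$ are jointly Borel in their arguments. The last two are bounded, and the second equality in (7) holds.

For $P$ as in (1), identity (2) gives

$$
L_n(z,P)=\int F_{z,y}\big(\phi(\cdot|y)\big)\,Q_n^Y(dy|z)\ \ge\ \overline W_{N-n}(z). \tag{8}
$$

For $P=P_n^\tau(\cdot|z)$ with $\tau>0$, the gap in (8) is at most $\tau$ by Lemma 1. Hence $W_{N-n}=\overline W_{N-n}$, which completes the induction for (a). Equality holds in (8) exactly when $\phi(\cdot|y)$ minimizes $F_{z,y}$ for almost every $y$. By Lemma 1, $\phi_n^0(\cdot|z,y)$ is a minimizer wherever one exists. This proves (b).

For (c), let $\theta\in\Theta$. By the definition of $L_n$,

$$
L_n\big(Z_n,P_n(\cdot|Z_n)\big)=\mathbb E^{\pi\theta}\big[\alpha^n(r(X_n,Y_n,A_n)+\rho_n)+W_{N-n-1}(Z_{n+1})\,\big|\,Z_n\big].
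$$

Subtract $W_{N-n}(Z_n)$, take expectations and sum over $n$. The value functions telescope, leaving

$$
I_{N\pi\theta}-W_N=\sum_{n=0}^{N-1}\mathbb E^{\pi\theta}\Big[L_n\big(Z_n,P_n(\cdot|Z_n)\big)-W_{N-n}(Z_n)\Big]. \tag{9}
$$

Each term is nonnegative by (3). Each is at most $\tau$ for $\theta=\theta^\tau$ with $\tau>0$. Under the condition in (b), each vanishes for $\theta=\theta^0$. This proves (c). ∎

If the interim solution sets are nonempty, compact or not, parts (b) and (c) give both conclusions of [1, Theorem 3]. The interim result [1, Corollary 1] follows as well.

**Corollary 1.** *If $\pi=\pi^*$ and the condition in Theorem 1(b) holds for all $n$ and $z$, then $(\phi_0^0,\dots,\phi_{N-1}^0)$ and $\pi^*$ form an interim equilibrium.*

**Proof.** Through (1), every interim design defines an element of $\Theta$ with the same law of the process. By (2), the two have the same expected cost. The design $(\phi_n^0)$ corresponds to the optimal $\theta^0$. ∎

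### 4.3 Designs without Densities

The model in [1, Section 3.2] requires densities, but its stage problems are also written as infima over all probability measures. The same proof covers that larger class. Here the cheapest observations may form a $\lambda$-null set, so we send the moved mass to a selected point.

We use the following facts on Borel spaces from [9, Lemma 7.30 and Propositions 7.45–7.48, 7.50(b)]. A function $f$ is *lower semianalytic* if all sets $\{f<t\}$ are analytic.

- Bounded lower semianalytic functions are universally measurable and include the bounded Borel functions. They are closed under sums, finite minima, Borel substitutions, infima over one variable, and integration against Borel kernels.
- For such a function $f(s,x)$ and $\tau>0$, there is a universally measurable map $\xi$ with $f(s,\xi(s))\le\inf_xf(s,x)+\tau$, such that $\xi(s)$ is a minimizer whenever one exists.
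- Universally measurable kernels determine a law of the process, and integration against them preserves universal measurability.

**Proposition 1.** *Drop the density requirement on designs in both (3) and (4), and allow universally measurable designs. Then Theorem 1 and Corollary 1 hold with lower semianalytic value functions, with $m_n=\inf_xl_n$, and with the designs given by (10) below.*

**Proof.** In Lemma 1, regard $\phi$ and $\psi$ as measures and put $m=\inf l$. Identity (6) holds with the Jordan decomposition of $\phi-\psi$, so $F\ge v$. For $\tau>0$, take $\xi$ as above and set

$$
\phi^\tau:=\psi(\,\cdot\cap B^c)+\psi(B)\,\delta_\xi. \tag{10}
$$

As before, $F(\phi^\tau)\le v+\psi(B)(l(\xi)-m)\le v+\tau$. If $l$ attains its infimum, then $\phi^\tau$ is optimal. Otherwise (6) forces any minimizer to be $\psi$, which requires $\psi(B)=0$ and hence $\phi^\tau=\psi$. So $\phi^\tau$ is optimal whenever a minimizer exists, and we may define $\phi^0:=\phi^1$.

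In the induction, the listed facts make $l_n$, $m_n$, $W^Y_{N-n}$ and $\overline W_{N-n}$ lower semianalytic, and make $\phi_n^\tau$ universally measurable. Formula (1) becomes the disintegration $P(dx,dy)=\phi(dx|y)Q_n^Y(dy|z)$. Identity (2) persists because two kernels on a Borel space have jointly measurable densities with respect to their sum. The penalties are measurable because total variation can be computed on a countable generating algebra. The arguments from (8) onward are unchanged. ∎

### 4.4 Examples

Two examples explain how the hypothesis must be read. In both, the DM has a single action, so her only policy is optimal.

**Discrete state space.** We show that existence fails if $\psi_n$ in (4) is replaced by the marginal $q_n^X$, as printed in [1, (12)]. Let $N=2$, $\alpha=\frac12$, $\mathcal X=\{0,1,2,\dots\}$ and $\mathcal Y=\{0,1\}$. Take $\lambda(\{x\})=2^{-x-1}$ and $Q_0^X=\delta_2$, and let $\nu=Q_0^Y$ be uniform. From $(x,y)$, the next pair lies in $\{0,1\}^2$, has uniform marginals, and has equal coordinates with probability $1/(x+1)$. Put

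$$
r(x,y)=\begin{cases}\mathbf 1_{\{x=y\}},&x\le1,\\ 3,&x=2,\\ 1/8,&x\ge3.\end{cases}
$$

The cost and the transition density are bounded and continuous, and every law has a density.

Consider the interim problems with the marginal as reference. At stage 1, we have $l\le\frac12<1=m+2b$ on the support of that marginal. By (6), the unique solution leaves it unchanged, at value $\frac14$. At stage 0, the cost is then $r+\frac14$, and by (6) the unique solution is $\delta_{1-y}$. All solution sets are thus nonempty and compact.

In the ex ante problem, (7) gives $W_1=1/(2x_0+2)$. Hence $l_0(x,y)=r(x,y)+1/(2x+2)$, whose infimum $\frac18$ is not attained. All initial mass is at $x=2$, where $l_0>\frac18+2$. By Lemma 1 and Theorem 1(b), stage 0 has no minimizer. The first term of (9) is therefore positive for every design, and no ex ante equilibrium exists.

**Continuous state space.** Equations (3) and (4) must also use the same class of designs. Let $N=1$ and $\mathcal X=[0,1]$, let $\lambda=Q_0^X$ be Lebesgue measure, let $\mathcal Y$ be a point, and put $r(x)=3x$. Among all laws, the unique minimizer moves the mass of $(\frac23,1]$ to $0$. Among densities there is none, since $e=\frac13$ and $\lambda(G_0)=0$.

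## 5 Impacts of Information Manipulation

Telescoping also bounds the effect on the DM. Let $J:=\int J_{N\pi}(x)\,Q_0^X(dx)$, and let $\tilde J$ be her expected utility under $\theta$. With $\bar c:=\sup c$, put

$$
C_n:=\bar c\,\frac{1-\beta^n}{1-\beta},\qquad \Delta_n:=\max_{0\le s\le C_n}\big(U(s+C_N-C_n)-U(s)\big).
$$

**Theorem 2.** *For every policy $\pi$ and every $\theta\in\Theta$, with $\varepsilon_n:=\sup_z\|P_n(\cdot|z)-Q_n(\cdot|z)\|$,*

$$
|\tilde J-J|\le\frac12\sum_{n=0}^{N-1}\varepsilon_n\Delta_n.
$$

**Proof.** Let $u_N(z)$ be the utility of the total discounted cost along $z$, and let $u_n(z):=\int u_{n+1}[z,x,y]\,Q_n(dx,dy|z)$. Then $u_0=J$, and

$$
\tilde J-J=\sum_{n=0}^{N-1}\mathbb E^{\pi\theta}\int u_{n+1}[Z_n,x,y]\,(P_n-Q_n)(dx,dy|Z_n).
$$

The history $Z_n$ fixes the cost $s\in[0,C_n]$ accumulated before stage $n$. The integrand therefore lies in $[U(s),U(s+C_N-C_n)]$. Subtracting the midpoint of this interval does not change the integral, and bounds its absolute value by $\frac12\varepsilon_n\Delta_n$. ∎

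The bound stated in [1, Theorem 4] is $\varepsilon_0U(C_N)+\sum_{n=1}^{N-1}\varepsilon_nU(C_n)$. It weights a distortion at stage $n\ge1$ by the costs that precede it, and it can fail. Take $N=2$, $\beta=\frac12$, $\mathcal X=\{0,1\}$, $c(x)=x$ and $U(s)=s^4$, with $\mathcal Y$ and $\mathcal A$ singletons. Let $\lambda$, $Q_0$ and $P_0$ be uniform, and let $Q\equiv\delta_0$ and $P_1\equiv\delta_1$. Then $\varepsilon_0=0$ and $\varepsilon_1=2$, so that bound equals $2$. However, $\tilde J-J=\frac{41}{16}-\frac12=\frac{33}{16}$.

## 6 Concluding Remarks

When the interim problems (4) are solvable, an optimal manipulation follows a threshold rule. The IM passes on the true observation unless its cost-to-go exceeds the lowest achievable value by more than $2\alpha^n$, and otherwise substitutes a cheapest observation. For designs with densities, verifying this rule takes only identity (6), Fubini's theorem and a telescoping sum. On finite spaces, solvability is automatic, and recursion (7) solves each stage problem without linear programming.
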